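# Fundamental limitations of anomaly impact metrics with redundant sensors: a Poisson bound and its exactness for Gaussian LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-minimum phase (NMP) zero can make the output-to-output gain (OOG) and the input-to-input gain (IIG) infinite, and one redundant sensor generically removes all zeros. This paper shows that the limitation survives their removal. We consider stable linear time-invariant (LTI) systems with $m$ anomaly inputs and $m+k$ residual channels. Both metrics measure the impact accumulated before an alarm, and the IIG refers to a whitened residual. For every such system without NMP zeros, a Poisson integral bounds the IIG from below. The bound is the $k$-th root of an averaged Blaschke product over the NMP zeros of the squared-down system. We then take systems of order $n$ with independent Gaussian entries, $m$ proportional to $n$, and the state as performance output. For $1\le k=o(n)$, both metrics equal $\exp((H+o(1))n/k)$ in probability, with an explicit $H>0$ that matches the Poisson bound. The frequency-domain bounds for the same systems are only polynomial in $n/k$. In this model, the impact stays bounded if and only if the number of redundant sensors is at least proportional to $n$.

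## I. INTRODUCTION

A sensitivity metric tells the designer of an anomaly detector how much can go wrong before the detector reacts. The OOG [2] is the largest performance loss caused by an attack that keeps the residual below its threshold. The IIG of Dong, Zhang, Nguyen and Teixeira [1] is the largest energy of a fault that a bounded disturbance can mask. For scalar signals, [1] bounds both metrics in the frequency domain and relates them to NMP zeros through the Poisson integral. It leaves the multivariable case open.

That case has a feature with no scalar counterpart. A system with more outputs than inputs generically has no zeros [5], so both metrics are finite. The zero-based limitations in [1]–[3] then say nothing, and a single redundant sensor appears to remove the difficulty. The practical question is how large the finite values are, and how many sensors are needed to make them acceptable.

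Poisson integrals have described the limits of feedback since [4], and integral terms specific to tall plants appear in tracking problems [6]. The closest mathematical work concerns the matrix corona problem. Treil [7] constructed $(m+1)\times m$ functions whose stable left inverses are all exponentially large in $m$. He also related the norm of a left inverse to that of a complementary function; see also [8]. These are specially built examples. For the different problem of steering a network with few actuators, exponential energy bounds are proved in [9] and studied on network models in [10]. We know of no earlier result giving the growth rate of the OOG or IIG of a random system.

This paper makes three contributions.

(1) *Poisson bound without zeros*: For every stable tall system with no zero in the closed unstable region, we bound the gain underlying both metrics from both sides (Theorem 1). The lower bound, which builds on the duality in [7], involves the NMP zeros that the redundant sensors removed (Corollary 1).

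(2) *Exact growth rate*: For Gaussian systems with a number of anomaly inputs proportional to the order, we find the exponential rate of both metrics, in continuous and discrete time (Theorem 2). It equals the rate of the Poisson bound. This is the main result.

(3) *Sensor thresholds*: In the same model, bounded impact requires order $n$ redundant sensors and polynomial impact requires order $n/\log n$. Both orders suffice (Corollary 2).

**Notation:** The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms. The smallest singular value is $\sigma_{\min}$, and $M^*$ is the conjugate transpose of $M$. The energy of a signal $u$ on $[0,T]$ is $\|u\|_T^2$, and $\log^+=\max(\log,0)$.

Transfer matrices are written in a variable $z$, which is $1/(1+s)$ in continuous time and the unit delay in discrete time. The closed unstable region, including infinity, is then the disc
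$$\Delta=\{|z-\tfrac12|\le\tfrac12\}\ \text{(continuous time)},\qquad \Delta=\{|z|\le1\}\ \text{(discrete time)}.$$
We write $\|F\|_\infty=\max_\Delta\|F(z)\|$ and $F'=dF/dz$. The Poisson integral $\mathcal P[u]$ is the harmonic function in $\Delta$ that agrees with $u$ on $\partial\Delta$.

## II. PROBLEM FORMULATION

### A. Output-to-output gain

Consider the stable real system
$$\dot x=Ax+Ba,\qquad y_r=Cx+Da,\qquad y_p=C_px+D_pa,\qquad x(0)=0, \tag{1}$$
or its discrete-time version, with $x(t+1)$ in place of $\dot x$. Here $x\in\mathbb R^n$ is the state, $a\in\mathbb R^m$ is the attack, $y_p$ is the performance output, and $y_r\in\mathbb R^p$ is the residual. We assume $p=m+k$ with $k\ge1$, and call $k$ the number of redundant sensors. The transfer matrices from $a$ to $y_r$ and $y_p$ are $F$ and $F_p$.

The alarm is raised once the residual energy exceeds one. The OOG is the largest loss incurred before that happens:
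$$\gamma_O=\sup_{T>0}\ \sup_a\ \{\|y_p\|_T^2:\ \|y_r\|_T^2\le1\}. \tag{2}$$
The problem is often written with $T=\infty$ and then evaluated through a dissipation inequality with a nonnegative storage function [2], [3]. That inequality certifies a bound for every $T$, which is (2). For tall systems the two readings differ; see Remark 1.

### B. Input-to-input gain

Let a fault $f$ enter through the same channel, and let the residual be $r=F[f]+d$, with a disturbance $d$ of at most unit energy. A square disturbance channel with a stable inverse is brought to this whitened form by filtering the residual. Imposing the masking condition of [1] up to time $T$ gives
$$\gamma_I=\sup_{T>0}\ \sup_{f,d}\ \{\|f\|_T^2:\ \|d\|_T\le1,\ \|F[f]+d\|_T\le\|d\|_T\}. \tag{3}$$

### C. Problem statement

Suppose that $F$ has no zero in $\Delta$, that is,
$$\delta:=\min_{z\in\Delta}\sigma_{\min}(F(z))>0.$$
We address two questions.

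1. Which quantity replaces the NMP zeros as the source of the limitation?
2. How large are $\gamma_O$ and $\gamma_I$ for a random system, as functions of $n$ and $k$?

## III. MAIN RESULTS

### A. Unified analysis for systems with redundant sensors

Both metrics are governed by
$$\Gamma=\sup_{T>0}\ \sup_a\ \{\|a\|_T^2:\ \|F[a]\|_T\le1\}.$$

**Lemma 1 (Reduction to one gain).**

(i) We have $\gamma_I=4\Gamma$. Every causal detector that reads $r$ and has no false alarms misses, up to some time $T$, faults with energy arbitrarily close to $4\Gamma$.

(ii) We have $\gamma_O\le\|F_p\|_\infty^2\Gamma$. If $F_p$ has a stable left inverse $X_p$, then also $\gamma_O\ge\Gamma/\|X_p\|_\infty^2$.

*Proof.* The constraints in (3) imply $\|F[f]\|_T\le2$. Conversely, for any such $f$, the disturbance $d=-F[f]/2$ on $[0,T]$ is admissible and gives $r=-d$. The same residual arises with no fault and disturbance $-d$, so it cannot trigger an alarm. Part (ii) holds because a stable causal system has gain at most its $\mathcal H_\infty$ norm on every interval $[0,T]$. ∎

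The frequency-domain argument of [1] gives $\Gamma\ge\delta^{-2}$. To go beyond it, define the *Poisson gap*
$$h(z)=\mathcal P[\log\det F^*F](z)-\log\det F(z)^*F(z),\qquad \bar h=\max_\Delta h. \tag{4}$$
For a square system without NMP zeros, $h$ vanishes. For a tall system it need not.

A *parity matrix* is a rational $k\times p$ matrix $N$, analytic and of full row rank on $\Delta$, with $NF=0$. One exists by the Smith form. Spectral factorization of $NN^*$ gives $N=ON_0$, where $O$ and $O^{-1}$ are analytic on $\Delta$ and $N_0N_0^*=I$ on $\partial\Delta$. The matrix $N_0$ is unique up to a constant unitary factor. Put
$$\nu=\min_{z\in\Delta}\sigma_{\min}(N_0(z)).$$

**Theorem 1 (Poisson bound for tall systems).** *Let $F$ be a stable real-rational $(m+k)\times m$ matrix with $k\ge1$ and $\delta>0$. Then*
$$\frac{1}{\|F\|_\infty^2\,\nu^2}\ \le\ \Gamma\ \le\ \Big(\frac1\delta+\frac{\|F'\|_\infty}{\delta^2\nu}\Big)^2. \tag{5}$$
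*Moreover, $h=-\log\det N_0N_0^*$ and $e^{\bar h/k}\le\nu^{-2}\le e^{\bar h}$. In particular,*
$$\Gamma\ge\|F\|_\infty^{-2}\,e^{\bar h/k}. \tag{6}$$

*Proof.* See the Appendix. ∎

The gap $h$ measures the zeros that reappear when the residual is compressed to $m$ channels.

**Corollary 1 (Relation with NMP zeros).** *Under the assumptions of Theorem 1, let $U$ be an $m\times p$ matrix of independent standard complex Gaussian entries. Let $\mathcal B_U$ be the Blaschke product of the NMP zeros of the square system $UF$. For every interior point $z$ of $\Delta$,*
$$\Gamma\ge\|F\|_\infty^{-2}\exp\Big(\frac1k\,\mathbb E\log|\mathcal B_U(z)|^{-2}\Big).$$

*Proof.* By unitary invariance, $\mathbb E\log|\det UF(z)|^2$ equals $\log\det F(z)^*F(z)$ plus a constant. The Poisson–Jensen formula gives
$$\mathcal P[\log|\det UF|^2]-\log|\det UF|^2=\log|\mathcal B_U|^{-2}.$$
Taking expectations yields $h=\mathbb E\log|\mathcal B_U|^{-2}$. Now apply (6). ∎

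### B. Fundamental limitations of random systems

Theorem 1 leaves a range between the exponents $\bar h/k$ and $\bar h$. We now show that a Gaussian system lies at the lower end, and we compute $\bar h$.

**Definition 1 (Gaussian model).** Fix $\alpha>0$ and $0<\rho<1$, and let $m/n\to\alpha$ as $n\to\infty$. The entries of
$$S=\begin{bmatrix}C&D\\A_0&B\end{bmatrix}$$
are independent real $\mathcal N(0,\rho^2/n)$ variables. We take $A=A_0-I$ in continuous time and $A=A_0$ in discrete time. The performance output is $y_p=x$.

In both cases $F(z)=D+zC(I-zA_0)^{-1}B$. Define
$$g(\xi)=\frac1\rho\sqrt{\frac{\xi}{(1-\xi)(\alpha+\xi)}},\qquad V(z)=2\int_0^1\log^+\frac{|z|}{g(\xi)}\,d\xi,\qquad H=\max_\Delta\big(\mathcal P[V]-V\big). \tag{7}$$
The function $g$ increases from $0$ to $\infty$ on $(0,1)$. Hence $V$ is continuous, subharmonic, and harmonic on no open set, which gives $H>0$.

In discrete time $H=V(1)$, and integration gives
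$$H=\alpha\log\Big(1+\frac{\xi_*}{\alpha}\Big)-\log(1-\xi_*)-\xi_*,\qquad\text{where } g(\xi_*)=1. \tag{8}$$

**Theorem 2 (Exact growth rate).** *Consider the Gaussian model, in continuous or discrete time. For every $\epsilon>0$ there is $\kappa>0$ such that the following hold with probability tending to one as $n\to\infty$, uniformly in $1\le k\le\kappa n$.*

*(i) The system is stable and $\delta\ge(k/n)^{27}$.*

*(ii) Each of the numbers*
$$\frac kn\log\gamma_O,\qquad\frac kn\log\gamma_I,\qquad\frac{\bar h}{n}$$
*lies within $\epsilon$ of $H$.*

*Proof.* See the Appendix. ∎

By (i), the frequency-domain bound $\delta^{-2}$ is at most a fixed power of $n/k$; the power has not been optimized. By (ii), the true metrics are exponential in $n/k$, and (6) has the correct exponent. To leading order in the exponent, doubling the number of redundant sensors replaces the impact by its square root.

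**Corollary 2 (Sensor thresholds).** *In the Gaussian model, let $k=k_n\ge1$ be any sequence, and let $\gamma$ be $\gamma_O$ or $\gamma_I$.*

*(i) The sequence $\gamma$ is bounded in probability if and only if $\liminf k/n>0$.*

*(ii) There is a constant $b$ with $\Pr(\gamma\le n^b)\to1$ if and only if $\liminf\,(k\log n)/n>0$.*

*Proof.* Take $\epsilon=H/2$ in Theorem 2. For $k\le\kappa n$, the value of $\log\gamma$ lies between $Hn/(2k)$ and $3Hn/(2k)$ with probability tending to one. For larger $k$, discard sensors until $\lfloor\kappa n\rfloor$ redundant ones remain. This preserves the model and cannot decrease $\gamma_O$ or $\Gamma$. Thus $\gamma$ is bounded by a constant with probability tending to one. Both statements follow. ∎

**Remark 1 (Role of the horizon).** Suppose that an attack must stay below the threshold forever. Since $F$ has a stable left inverse, the attack has finite energy, and Parseval's identity bounds that energy by $\delta^{-2}$. The exponentially large attacks of Theorem 2 are therefore detected eventually, after the loss has occurred.

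**Remark 2 (A single performance output).** If $k=o(n/\log n)$, the rate of $\gamma_O$ is unchanged for $y_p=c^\top x$, with any deterministic unit vector $c$. By orthogonal invariance, we may take $c$ uniform on the sphere and independent of $S$. The state Gramian of a nearly worst trajectory has an eigenvalue at least $1/n$ times its trace. The squared component of $c$ along the corresponding eigenvector exceeds $n^{-2}$ with probability tending to one. Only a factor $O(n^3)$ is lost.

## IV. NUMERICAL EXAMPLES

The values in this section are evaluations of closed formulas.

We first illustrate Theorem 1 with the discrete-time system
$$y_0=-2za_1,\qquad y_i=a_i-2za_{i+1}\quad(1\le i<m),\qquad y_m=a_m,$$
which has $k=1$. The matrix $F^*F$ is tridiagonal Toeplitz, and
$$\delta=\sin\frac{\pi}{m+1},\qquad\|F\|_\infty\le3,\qquad\det F^*F=\sum_{i=0}^m|2z|^{2i}.$$
The bound (6) and the causal inverse $a_i=\sum_{j\ge i}(2z)^{j-i}y_j$ give
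$$\frac{4^{m+1}-1}{27}\le\Gamma\le(2^m-1)^2.$$
For $m=20$, the frequency-domain bound is $\delta^{-2}\approx45$, whereas $\Gamma>1.6\times10^{11}$. Placing $k$ copies side by side leaves $\Gamma$ unchanged and multiplies $\bar h$ by $k$. The factor $1/k$ in (6) therefore cannot be improved.

Next take the discrete-time Gaussian model with $\alpha=1$ and $\rho^2=2/3$. Then $\xi_*=1/2$ and $H=\log3-1/2\approx0.599$. For $n=100$, the leading term is as follows.

| Redundant sensors $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $\log_{10}e^{Hn/k}$ | 26.0 | 13.0 | 5.2 | 2.6 |

Theorem 2 is asymptotic and gives no error bar at this particular order.

## V. CONCLUSIONS

Redundant sensors generically remove the NMP zeros of a system, but the Poisson limitation of those zeros remains, with its exponent divided by the number of redundant sensors. For Gaussian systems this describes the OOG and IIG exactly on the exponential scale and determines the order of the number of sensors needed. Sparse and non-Gaussian models remain open, as does the limiting value of the metrics when $k$ is proportional to $n$.

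## APPENDIX

### Proof of Theorem 1

In continuous time, replace $z$ by $2z-1=(1-s)/(1+s)$ and expand signals in the Laguerre basis. This does not increase $\|F'\|_\infty$. We may thus assume that $\Delta$ is the unit disc.

Future signals form the Hardy space $\mathcal H_2$, and past signals form its orthogonal complement $\mathcal H_2^\perp$ in $L_2$ of the circle. Let $P_+$ and $P_-$ be the corresponding projections. Shifting $[0,T]$ into the past and using density gives
$$\Gamma=\sup_{0\ne a\in\mathcal H_2^\perp}\frac{\|a\|_2^2}{\|P_-Fa\|_2^2}. \tag{9}$$
Complex signals give the same supremum, since their real and imaginary parts can be treated separately.

Write $N$ for $N_0$. Choose a left inverse $X_0$ of $F$ and a right inverse $Y$ of $N$, both rational and analytic on $\Delta$. With $X=X_0(I-YN)$ we have $FX+YN=I$. Let
$$\Pi=I-F(F^*F)^{-1}F^*=N^*(NN^*)^{-1}N.$$

*The Poisson gap.* Since $Y^*\Pi Y=(NN^*)^{-1}$, a Schur complement gives
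$$|\det[F\ \ Y]|^2=\frac{\det F^*F}{\det NN^*}.$$
The logarithm of the left side is harmonic, and $NN^*=I$ on the circle. Hence $h=-\log\det NN^*$. All $k$ singular values of $N(z)$ are at most one, so $e^{\bar h/k}\le\nu^{-2}\le e^{\bar h}$.

*Lower bound.* For a disc automorphism $\chi$, the map $a\mapsto(\chi')^{1/2}\,a\circ\chi$ is unitary and commutes with $P_\pm$. Thus (9) is unchanged when $F$ is replaced by $F\circ\chi$, and we may assume $\sigma_{\min}(N(0))=\nu$. The case $\nu=1$ is trivial, so let $\nu<1$.

Choose a unit vector $e$ with $N(0)N(0)^*e=\nu^2e$, and put $w=(N^*-N(0)^*)e$ on the circle. Then
$$w\in\mathcal H_2^\perp,\qquad\|w\|_2^2=1-\nu^2,\qquad Nw=e-NN(0)^*e\in\mathcal H_2.$$
The input $a=P_-Xw$ satisfies
$$P_-Fa=P_-FXw=P_-(w-YNw)=w.$$
Let $v=P_+Fa$. Since $NF=0$, we have $Nv=-Nw$, and so $N(0)v(0)=-(1-\nu^2)e$. Multiplication by $e^*$ gives $|v(0)|\ge(1-\nu^2)/\nu$. Therefore
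$$\|F\|_\infty^2\|a\|_2^2\ge\|w\|_2^2+\|v\|_2^2\ge\|w\|_2^2/\nu^2.$$

*Upper bound.* We use the $\bar\partial$ argument familiar from proofs of the corona theorem; see [8]. It suffices to treat trigonometric polynomials $a\in\mathcal H_2^\perp$. On the circle, $a^*=zu(z)$ for a polynomial row $u$ with $\|u\|_2=\|a\|_2$.

Put $w=P_-Fa$, $v=P_+Fa$ and $F^\dagger=(F^*F)^{-1}F^*$. Differentiation gives $\bar\partial F^\dagger=(F^*F)^{-1}F'^*\Pi$. Since $a=F^\dagger(w+v)$ on the circle, Stokes' formula yields
$$\|a\|_2^2=\langle F^\dagger w,a\rangle+\frac1\pi\int_\Delta u\,(F^*F)^{-1}F'^*\,\Pi v\ d\mathrm{Area}.$$
The first term is at most $\|a\|_2\|w\|_2/\delta$ in modulus. For the second, use $|\Pi v|\le|Nv|/\nu$ and
$$\frac1\pi\int_\Delta|u|\,|Nv|\ d\mathrm{Area}\le\|u\|_2\|Nv\|_2=\|a\|_2\|Nw\|_2\le\|a\|_2\|w\|_2.$$
Dividing by $\|a\|_2$ proves (5). ∎

### Auxiliary results for Theorem 2

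Put $L=n/k$. Constants $c,K>0$ depend only on $\alpha$ and $\rho$, and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over all $k\ge1$ with $L\ge L_0$. Here $L_0$ is a sufficiently large constant.

**Lemma 2 (Known estimates).** *Let $G$ be a standard real Gaussian $q\times s$ matrix with $q\ge s$, and let $t>0$.*

*(a) [13] All singular values of $G$ lie within $\sqrt s+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.*

*(b) [14] We have $\Pr\big(\sigma_{\min}(G)\le t(q-s+1)/(\mathrm e\sqrt q)\big)\le t^{q-s+1}$.*

*(c) [15] For each fixed $j$, we have $\|A_0^j\|\le(j+1)\rho^j+o(1)$ in probability.*

*(d) [16] Let $\mathcal Z\subset\mathbb R^{M+1}$ be the zero set of a nonzero homogeneous polynomial of degree $d$, and let $X$ be a standard Gaussian vector. For $t\ge(2d+1)M$,*
$$\Pr\big(\operatorname{dist}(X,\mathcal Z)\le|X|/t\big)\le26dM/t.$$

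The upper bound in (a) remains valid if a fixed set of entries is replaced by zeros. This follows from $\mathbb E\|G\|\le\sqrt q+\sqrt s$, Jensen's inequality and Gaussian concentration.

Apply (a), and apply (c) with $(j+1)\rho^j<1/2$. Then w.h.p. the system is stable and
$$\|S\|,\quad\|(I-zA_0)^{-1}\|,\quad\|F(z)\|,\quad\|F'(z)\|\ \le K\qquad(|z|\le1). \tag{10}$$

**Lemma 3 (Distance from a zero).** *W.h.p., $\sigma_{\min}(F(z))\ge L^{-27}$ for all $|z|\le1$.*

*Proof.* Lemma 2(b) gives $\sigma_{\min}(D)\ge L^{-2}$, except with probability $(K/L)^{k+1}$. By (10), this settles the range $|z|\le L^{-3}$.

For the remaining range put $\zeta=1/z$, and let $S(\zeta)$ be $S$ with $A_0$ replaced by $A_0-\zeta I$. This matrix maps $((\zeta I-A_0)^{-1}Ba,\,a)$ to $(F(z)a,\,0)$. It therefore suffices to bound $\sigma_{\min}(S(\zeta))$ from below for $|\zeta|\le L^3$.

*Case $k\le\sqrt n$.* Take the two maximal minors of $S(\zeta)$ that use all state rows, the first $m-1$ output rows, and output row $m$ or $m+1$. Regard them as polynomials of degree $n$ in $\zeta$. They are jointly homogeneous in $(S,\zeta)$, so their resultant is a homogeneous polynomial in $S$ of degree at most $Kn^2$.

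This resultant is not identically zero. To see this, connect the first $m-1$ inputs directly to the first $m-1$ outputs, and put the remaining single-input system in controller form. The two minors are then arbitrary polynomials of degree $n$.

Let $\mathcal Z$ be the zero set of the resultant. It contains every real matrix whose pencil loses column rank at some $\zeta$. Apply Lemma 2(d) with $t=n^5$. W.h.p., the Frobenius distance from $S$ to $\mathcal Z$ is at least $n^{-5}\ge L^{-10}$.

Suppose that $|S(\zeta)v|\le\tau^2$ for a unit vector $v$ and some $0<\tau\le1$. After multiplication by a phase, $v=v_1+\mathrm iv_2$ with real orthogonal vectors satisfying $|v_1|\ge|v_2|$.

- If $|v_2|\ge\tau$, a real perturbation of $S$ of Frobenius norm at most $3\tau$ makes $v$ a null vector of $S(\zeta)$.
- If $|v_2|<\tau$, then $|S(\operatorname{Re}\zeta)v_1|\le\tau^2+L^3\tau$. A real perturbation of norm at most $3L^3\tau$ makes $v_1$ a null vector of $S(\operatorname{Re}\zeta)$.

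In either case $3L^3\tau\ge L^{-10}$, and hence $\tau^2\ge L^{-27}$.

*Case $k>\sqrt n$.* We use distances between groups of columns, as in [17]. Split the columns into at most $KL$ groups of at most $k/8$ columns. Fix $\zeta$, a group with submatrix $S_1(\zeta)$, and a complex unit vector $u$. Let $U$ have $k$ orthonormal columns, orthogonal to the columns of $S(\zeta)$ outside the group and determined by them.

The real-linear map $y\mapsto U^*y$ has Gram matrix $\operatorname{Re}(UU^*)\succeq UU^*/2$. It thus has $k$ singular values at least $1/\sqrt2$. Write $u=u_1+\mathrm iu_2$ as above. The real Gaussian vectors $S_1(0)u_1$ and $S_1(0)u_2$ are independent. Conditioning on the second and on $U$, and bounding the density of the first, gives
$$\Pr\big(|U^*S_1(\zeta)u|\le t\big)\le(Kt\sqrt L)^k. \tag{11}$$

Let $\tau=L^{-10}$, and suppose $|S(\zeta)v|\le\tau$ for a unit vector $v$. Move $\zeta$ to a point of a net of mesh $\tau$, so that $|S(\zeta)v|\le2\tau$. The part of $v$ in some group has norm at least $1/L$. Normalize that part and move it to a point $u$ of a net of mesh $\tau/L^3$. Since $\|S(\zeta)\|\le2L^3$, we obtain $|U^*S_1(\zeta)u|\le4L\tau$.

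By (11), a union bound over the groups and both nets gives probability at most
$$KL\,(KL^{13})^{2+k/4}\,(KL^{-17/2})^k\le L^{-k}$$
for large $L_0$ and $n$. ∎

The next lemma is the main step. It shows that all $k$ parity directions grow at the same exponential rate.

**Lemma 4 (Growth of a parity matrix).** *For every $\epsilon>0$ and sufficiently large $L_0$, w.h.p. there is a parity matrix $N$ such that, for all $|z|\le1$, every singular value $\sigma$ of $N(z)$ satisfies*
$$|\log\sigma^2-LV(z)|\le\epsilon L. \tag{12}$$

*Proof.* We choose a small $\beta>0$, then $\theta>0$ small in terms of $\beta$, and then $L_0$ large in terms of both. Put
$$J=\lfloor(1-\beta^4)L\rfloor,\qquad\xi_j=\frac jL,\qquad\varphi_j=\sqrt{\frac{\xi_j}{\alpha+\xi_j}},\qquad\psi_j=\rho\sqrt{1-\xi_j},$$
and let $g_j=\varphi_j/\psi_j=g(\xi_j)$. Divide the state into blocks $1,\dots,J$ of size $k$ and a last block $J+1$ of size at most $2\beta^4n$.

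**Step 1: staircase form.** We combine the staircase reduction [11] with the invariance of Gaussian matrices under adapted rotations, as used in [12]. Write $S=[S_x\ \ S_a]$, where $S_x$ consists of the first $n$ columns.

We construct an orthonormal basis $Q=[Q_0,\dots,Q_{J+1}]$ of $\ker S_a^\top$. For $j\le J$, the blocks $Q_0,\dots,Q_j$ span the kernel vectors supported on the first $p+jk$ rows. Each such block has $k$ columns and is determined by those rows of $S_a$.

For $j=1,\dots,J$, proceed as follows. Reveal the first $p+(j-1)k$ rows of $S_a$, which determine $Q_{j-1}$. Then reveal $S_x^\top Q_{j-1}$. Rotate the state coordinates in blocks $j,\dots,J+1$ so that this matrix vanishes below block $j$.

The rotation depends only on revealed data. It fixes $Q_0,\dots,Q_{j-1}$, preserves the earlier zeros, and leaves $F$ unchanged. Given the revealed data, the remaining rows of $S_a$ and the restriction of $S_x^\top$ to the orthogonal complement of $Q_0,\dots,Q_{j-1}$ have independent $\mathcal N(0,\rho^2/n)$ entries. The rotation preserves this conditional law.

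Let $R=S_x^\top Q$, and let $W$ consist of the last $n$ rows of $Q$. Both have block rows $1,\dots,J+1$ and block columns $0,\dots,J+1$. By induction:

- The matrix $S_a$ still has independent Gaussian entries.
- We have $W_{ji}=0$ for $i<j$, and $R_{ji}=0$ for $i<j-1$.
- For $j\le J$, the block $R_{j,j-1}$ has the singular values of an $(n-(j-1)k)\times k$ matrix with independent $\mathcal N(0,\rho^2/n)$ entries.
- All remaining entries of $R$ are independent $\mathcal N(0,\rho^2/n)$ variables.

Also $\|W\|\le1$ and, by (10), $\|R\|\le K$.

**Step 2: sizes of the blocks.** Split $\{1,\dots,J\}$ into $O(\theta^{-3})$ consecutive segments of length at most $\theta^3L$. For an index interval $I$, let $W_I$ be the submatrix of $W$ on $I\times I$. Let $R_I$ be the block upper triangular part of the corresponding submatrix of $R$. We claim that w.h.p.:

- **(E1)** For $j\le J$, the singular values of $R_{j,j-1}$ are within $\theta$ of $\psi_j$.
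- **(E2)** If $I$ is a segment or a single index, with largest element $j\le J$, then the singular values of $W_I$ are within $\theta$ of $\varphi_j$, and $\|R_I\|\le\theta$.
- **(E3)** For $j<i\le J$, both $\|R_{ji}\|$ and $\|W_{ji}\|$ are at most $\theta$.
- **(E4)** The last block row of $R$ has norm at most $K\beta^2$, and $\sigma_{\min}(W_{J+1,J+1})\ge c$.
- **(E5)** For $j\le J$, we have $\sigma_{\min}(W_{jj})\ge c\,\xi_j$.

The claims about $R$ follow from Lemma 2(a), with $t$ a small multiple of $\sqrt n$. Each fails with exponentially small probability, and there are $O(n^2)$ of them.

For $W$, note that $Q_0,\dots,Q_j$ span a uniformly random subspace of dimension $(j+1)k$ in $\mathbb R^{m+(j+1)k}$. The matrix $W_IW_I^\top$ is the compression of its orthogonal projector to $s=|I|k$ coordinates. Hence the singular values of $W_I$ have the law of those of $G_1(G^\top G)^{-1/2}$. Here $G$ is a standard Gaussian $(m+(j+1)k)\times s$ matrix, and $G_1$ consists of its first $(j+1)k$ rows. These singular values lie in
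$$\big[\sigma_{\min}(G_1)/\|G\|,\ \ \|G_1\|/\sigma_{\min}(G)\big]. \tag{13}$$
Lemma 2(a) now gives (E2). Applied to the whole kernel and the last block, the same argument gives (E4).

The law of the range of $Q_i$ is invariant under rotations of the first $p+(i-1)k\ge m$ coordinates. For $j<i$, the norm $\|W_{ji}\|$ is therefore stochastically dominated by the norm of a $k\times k$ corner of a Haar orthogonal matrix of that size. The same Gaussian representation gives (E3).

For (E5), use (13) with $s=k$, and apply Lemma 2(b) to $G_1$ with $t=\sqrt{\xi_j}/2$. This gives $\sigma_{\min}(G_1)\ge c\,\xi_j\sqrt n$, while $\|G\|\le K\sqrt n$ by Lemma 2(a). The exceptional probabilities from Lemma 2(b) sum to at most
$$\sum_j\sqrt{jk/n}\;2^{-jk}\le K/\sqrt n.$$

The rest of the proof is deterministic.

**Step 3: the parity recursion.** Suppose that $zR\mu=W\mu$, and write $Q\mu=(\eta,\lambda)$ with $\eta\in\mathbb C^p$. Then
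$$D^\top\eta+B^\top\lambda=0,\qquad z(C^\top\eta+A_0^\top\lambda)=\lambda.$$
Eliminating $\lambda$ and using (10) gives
$$\eta^\top F(z)=0,\qquad c|\mu|\le|\eta|\le|\mu|. \tag{14}$$

For $e\in\mathbb C^k$, set $\mu_J=z^Je$. By (E4), the last block row of $zR\mu=W\mu$ determines $\mu_{J+1}$ analytically on $|z|\le1$, with
$$|\mu_{J+1}|\le K\beta^2|z|\,|\mu_J|. \tag{15}$$
The other block rows give, for $j=J,\dots,1$,
$$zR_{j,j-1}\,\mu_{j-1}=\sum_{i=j}^{J+1}(W_{ji}-zR_{ji})\,\mu_i. \tag{16}$$
By induction, $\mu_j$ is rational, analytic on $|z|\le1$, divisible by $z^j$, and linear in $e$.

Let $|e|=1$ and $0<|z|\le1$. Put
$$M_j=|(\mu_j,\dots,\mu_{J+1})|,\qquad\Phi=\prod_{j=1}^J\max(|z|,g_j).$$
We will show that
$$|\log M_0-\log\Phi|\le K\beta\log(1/\beta)\,L. \tag{17}$$

**Step 4: upper bound in (17).** Consider a segment $I=(j_1,j_2]$ of length $\ell$, and let $u=(\mu_{j_1},\dots,\mu_{j_2-1})$. Multiply the rows (16) with $j\in I$ by $R_{j,j-1}^{-1}$. They become
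$$zu=\Lambda u+f,$$
where $f$ collects the terms with $i\ge j_2$. The matrix $\Lambda$ is strictly block upper triangular, so $\Lambda^\ell=0$.

Since $\psi_j\ge\rho\beta^2$, properties (E1) and (E2) give, for small $\theta$,
$$|f|\le K\beta^{-2}M_{j_2},\qquad\|\Lambda\|\le\frac{\varphi_{j_2}+2\theta}{\psi_{j_2}-\theta}\le\min_{j\in I}g_j+\beta.$$
The last inequality uses uniform continuity of $g$ on $[0,1-\beta^4]$. From $u=\sum_{i<\ell}z^{-i-1}\Lambda^if$ we obtain
$$|z|^\ell M_{j_1}\le K\beta^{-3}L\,M_{j_2}\prod_{j\in I}\Big[\max(|z|,g_j)\Big(1+\frac\beta{g_j}\Big)\Big].$$
Multiply these inequalities over the segments, whose number is bounded independently of $L$. Since $M_J\le2|z|^J$ and $\sum_j1/g_j\le KL$, we get $M_0\le e^{K\beta L}\Phi$ for large $L_0$.

**Step 5: lower bound in (17).** We first prove a rough estimate, valid for all $1\le j\le J$:
$$|z|M_{j-1}\ge(c_1\xi_j)^2M_j. \tag{18}$$
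By (16) and (E5), we have $c\,\xi_j|\mu_j|\le K|z|M_{j-1}+M_{j+1}$. Also $M_j\le|\mu_j|+M_{j+1}$. Hence, for a constant $0<c_1\le1$,
$$2c_1\xi_jM_j\le|z|M_{j-1}+M_{j+1}. \tag{19}$$
If $|z|>(c_1\xi_j)^2$, then (18) follows from $M_{j-1}\ge M_j$.

For the remaining indices we show $|z|M_{j-1}\ge c_1\xi_jM_j$ by downward induction. By (19), it suffices to have $M_{j+1}\le c_1\xi_jM_j$. For $j=J$ this follows from (15). For $j<J$, the induction hypothesis gives
$$M_{j+1}\le\frac{|z|M_j}{c_1\xi_{j+1}}\le c_1\xi_jM_j.$$
This proves (18).

Call $j\le J$ *growing* if $\xi_j\ge\beta$ and $g_j\ge(1+3\beta)|z|$. Since $g$ is increasing, these indices form an interval $(j_0,J]$. On it we claim
$$|z|\,|\mu_{j-1}|\ge(1-\beta)\,g_j\,|\mu_j|. \tag{20}$$
This inequality implies $|\mu_{j-1}|\ge(1+\beta)|\mu_j|$.

Suppose that (20) holds at all larger indices. Then $\sum_{j<i\le J}|\mu_i|\le|\mu_j|/\beta$ and $|\mu_J|\le|\mu_j|$. Equations (15) and (16), with (E1)–(E3), yield
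$$|z|(\psi_j+\theta)|\mu_{j-1}|\ge\big(\varphi_j-2\theta-2\theta/\beta-K\beta^2\big)|\mu_j|.$$
Here $\varphi_j\ge c\sqrt\beta$ and $\psi_j\ge\rho\beta^2$. Our choice of $\beta$ and $\theta$ therefore gives (20). Consequently,
$$M_{j_0}\ge|z|^{j_0}\prod_{j=j_0+1}^J(1-\beta)g_j.$$

For $j\le j_0$ with $\xi_j\ge\beta$, we have $g_j<(1+3\beta)|z|$, and so
$$|z|M_{j-1}\ge\frac{\max(|z|,g_j)}{1+3\beta}\,M_j.$$
For $\xi_j<\beta$, use (18) together with $\max(|z|,g_j)\le1$. Finally,
$$\sum_{\xi_j<\beta}\log\frac1{c_1\xi_j}\le K\beta\log(1/\beta)\,L.$$
Multiplying these estimates proves the lower bound in (17). By continuity, (17) also holds at $z=0$.

**Step 6: conclusion.** Define $N$ by $N(z)^\top e=\eta(z)/\prod_{j\le J}g_j$. The function $\log^+(|z|/g(\xi))$ is nonincreasing in $\xi$ and vanishes for $\xi\ge\xi_J$. Comparing its sum with its integral gives, uniformly in $z$,
$$\log\frac{\Phi}{\prod_jg_j}=\sum_{j=1}^J\log^+\frac{|z|}{g_j}=\frac L2V(z)+O(\log L).$$
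The estimates (14) and (17) hold for every unit vector $e$. Taking $\beta$ small and $L_0$ large proves (12). ∎

### Proof of Theorem 2

Part (i) follows from (10) and Lemma 3, because $\Delta$ lies in the closed unit disc.

For (ii), apply Lemma 4 with a small tolerance $\epsilon'$, and factor its parity matrix as $N=ON_0$ on $\Delta$. On $\partial\Delta$, the matrices $O$ and $N$ have the same singular values. Both $\log\|O\|$ and $\log\|O^{-1}\|$ are subharmonic. Hence, throughout $\Delta$, every singular value $\sigma$ of $O(z)$ satisfies
$$|\log\sigma^2-L\,\mathcal P[V](z)|\le\epsilon'L.$$
Every singular value $\sigma$ of $N_0(z)=O(z)^{-1}N(z)$ therefore satisfies
$$\big|\log\sigma^{-2}-L\big(\mathcal P[V](z)-V(z)\big)\big|\le2\epsilon'L.$$
Since $h=-\log\det N_0N_0^*$ and $kL=n$, it follows that
$$|\log\nu^{-2}-LH|\le2\epsilon'L,\qquad|\bar h-nH|\le2\epsilon'n.$$

By (5), (10) and part (i), we have $\log\Gamma=\log\nu^{-2}+O(\log L)$. Lemma 1 gives $\gamma_I=4\Gamma$ and $\gamma_O\le K\Gamma$.

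For the reverse comparison, use $Da=y_r-Cx$. Since $0\in\Delta$, we have $\sigma_{\min}(D)\ge\delta$, and therefore
$$\delta\sqrt\Gamma\le1+K\sqrt{\gamma_O}.$$
Take $\epsilon'<\min(\epsilon,H)/4$. For large $L_0$, the left side exceeds $2$, so $\log\gamma_O=\log\Gamma+O(\log L)$. Enlarging $L_0$ makes all $O(\log L)$ terms smaller than $\epsilon L/2$. The theorem follows with $\kappa=1/L_0$. ∎
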